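\documentclass[hidelinks,12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\W}{\mathcal W}

\title{Coarse Correlated Equilibria of Concave Pro-rata Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concave pro-rata game, $n$ players pay into a pool and share a concave
function $f$ of the total in proportion to their payments. Johnson, Diamandis,
Evans, de Valence, and Angeris showed, for sufficiently regular $f$, that the
Nash equilibrium is unique and has price of anarchy $\Omega(n)$. We sharpen this
theorem and extend it to coarse correlated equilibria, the outcomes of no-regret
play. Let $f$ be continuous, zero at the origin, and first positive, then
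negative. Under a mild growth condition at infinity, the set of total payoffs of
these equilibria, multiplied by $n$, converges to an explicit interval. This
gives the exact leading constants of the prices of anarchy and stability, both
of which are $\Theta(n)$. If $f$ is also differentiable at its positive root,
coarse correlation asymptotically multiplies the Nash payoff by at most $4$, and
this constant is best possible. The growth condition is necessary: without it,
the price of anarchy is infinite and the price of stability is $1$ for every
$n \ge 2$. We also give a necessary condition, and a slightly stronger
sufficient one, for the coarse correlated equilibrium to be unique for large
$n$. Finally, for differentiable $f$, we show that the correlated equilibrium is
unique for every $n \ge 2$, even when players have unequal budgets.
\end{abstract}

\section*{Introduction}
A decentralized exchange can make the order of the trades in a block irrelevant
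by merging them into one trade and dividing the proceeds in proportion to what
each trader supplied. Arbitrageurs on such an exchange then face a simultaneous
game, which Johnson, Diamandis, Evans, de Valence, and Angeris~\cite{prorata}
call a concave pro-rata game. Their main theorem concerns differentiable payout
functions with some curvature at the origin and a positive root. It says that
the game has exactly one Nash equilibrium, and that the total payoff there is
smaller than the optimum by a factor of $\Omega(n)$.

In a Nash equilibrium, players act independently. Arbitrageurs, however, meet in
every block and learn from a common history. If none of them has regret, all we
know about their empirical play is that it is an approximate \emph{coarse
correlated equilibrium}~\cite{moulinvial}. Such equilibria can pay more than
Nash equilibria, already in duopolies~\cite{gerardvaret}. It is therefore not
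clear whether learning players remain subject to the $\Omega(n)$ bound, nor how
much worse they might do.

Part of the answer is known, because the game is a Cournot oligopoly with
concave industry revenue. Uniqueness of the pure equilibrium has been studied in
that setting, also with convex costs~\cite{vonmouche}. Moulin's analysis of
average cost sharing~\cite{moulin} bounds the Nash price of anarchy by $n$. The
correlated equilibrium is unique for linear demand~\cite{liu} (see
also~\cite{yi}), for smooth strictly concave potentials~\cite{neyman}, and under
Rosen's monotonicity condition~\cite{ui}. The work closest to ours concerns the
socially concave games of Even-Dar, Mansour, and Nadav~\cite{evendar}, in which
no-regret play approaches Nash equilibrium on average; see
also~\cite{nadav, hart}. Sandomirskiy and Wincelberg~\cite{sandomirskiy} recently
gave a general criterion for uniqueness of the coarse correlated equilibrium,
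which covers strictly socially concave games and several contests. For a
pro-rata game, social concavity requires the payout per unit, $f(t)/t$, to be
convex. Concavity of $f$ does not imply this, and we will see that the
conclusions can fail without it.

\paragraph{This paper.}
We set up the game and the assumptions on $f$ in~\S\ref{sec:game}. Our main
result, in~\S\ref{sec:payoff}, finds the best and worst payoffs of coarse
correlated equilibria, to leading order in $n$, for every $f$ satisfying these
assumptions. The $\Omega(n)$ bound extends to all such equilibria exactly when
$f$ satisfies a growth condition. We study when the coarse correlated
equilibrium of a large game is unique in~\S\ref{sec:coarse-unique}, and prove
in~\S\ref{sec:corr-unique} that the correlated equilibrium is unique whenever
$f$ is differentiable. In~\S\ref{sec:dex} we apply the results to batched
exchanges, where the growth condition always holds.

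\section{The concave pro-rata game}\label{sec:game}
There are $n \ge 2$ players. Player $i$ chooses $x_i \ge 0$ and receives
\[
U_i(x) = \frac{x_i}{s} f(s), \qquad s = \ones^T x,
\]
with $U_i(0) = 0$. The letter $s$ always denotes the total of $x$. Throughout,
$f: \reals_+ \to \reals$ is continuous and concave, $f(0) = f(w) = 0$ for some
$w > 0$, and $f$ is positive somewhere in $(0, w)$. It follows that $f$ is
positive on $(0,w)$ and negative on $(w, \infty)$, and that $|f|$ is convex and
increasing on $[w, \infty)$. We write $f^\star = \sup f$. We do not assume
strict concavity, and we assume differentiability only where we say so.

\paragraph{Payout rate.}
Let $P(t) = f(t)/t$ and $P(0) = \lim_{t \downarrow 0} P(t) \in (0, \infty]$. This
function is continuous and nonincreasing, and
\begin{equation}\label{eq:sign}
(w - t)P(t) > 0 \quad \text{for } t \ne w.
\end{equation}
We use two facts from~\cite[\S1]{prorata}. The payoff $U_i$ is concave in $x_i$,
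and, because $P$ is nonincreasing,
\begin{equation}\label{eq:selfish}
U_i(x) \le f(x_i) \le f^\star.
\end{equation}

\paragraph{Definitions.}
The distribution of a random vector $x \in \reals^n_+$ is a \emph{coarse
correlated equilibrium}, or \emph{coarse equilibrium} for short, if
\[
\E\, U_i(x) \ge \E\, U_i(z, x_{-i})
\]
for every player $i$ and every constant $z \ge 0$. It is a \emph{correlated
equilibrium}~\cite{aumann} if the same holds when $z$ is any nonnegative
measurable function of $x_i$. Every Nash equilibrium, pure or mixed, is a
correlated equilibrium, and every correlated equilibrium is a coarse one.

By~\eqref{eq:selfish}, these expectations exist in $[-\infty, f^\star]$. Taking
$z = 0$ shows that $\E\, U_i(x) \ge 0$ in a coarse equilibrium, so the total
payoff $W = \E f(s)$ is finite and nonnegative. Let $\W_n$ be the set of total
payoffs of coarse equilibria. It is an interval, since a mixture of coarse
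equilibria is again one. The \emph{price of anarchy} is $f^\star/\inf \W_n$ and
the \emph{price of stability} is $f^\star/\sup \W_n$.

\paragraph{Slopes at the root.}
Using the one-sided derivatives of $f$, define
\[
a = -w f'_-(w), \qquad b = -w f'_+(w),
\]
so that $0 < a \le b$. For $0 < r < t$, let
\[
S(r,t) = w^2\,\frac{P(r) - P(t)}{t - r}
= \frac{w^2}{t}\left(P(r) - \frac{f(t) - f(r)}{t - r}\right).
\]
As $r, t \to w$ we have $P(r) \to 0$, and by concavity every limit point of the
chord slope of $f$ lies in $[f'_+(w), f'_-(w)]$. Hence
\begin{equation}\label{eq:slope}
a \le \liminf_{r,t \to w} S(r,t) \le \limsup_{r,t \to w} S(r,t) \le b,
\qquad \lim_{r \uparrow w} S(r, w) = a.
\end{equation}

\paragraph{Symmetric equilibrium.}
Let $q \in (0,w)$ be the maximizer of $t^{n-1} f(t)$. The equilibrium found
in~\cite{prorata} is $(q/n)\ones$. It remains a Nash equilibrium under our
assumptions, so $\W_n$ is nonempty. Indeed, if a player deviates to a positive
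action which makes the total $t$, and $\rho = q/t$, then her payoff is
\[
\frac{n - (n-1)\rho}{n}\, f(t) \le \bigl(n - (n-1)\rho\bigr)\rho^{n-1}\, \frac{f(q)}{n}
\le \frac{f(q)}{n},
\]
by the choice of $q$ and the inequality of arithmetic and geometric means.

For $0 < t < t' < w$ we have $t^{n-1} f^\star < (t')^{n-1} f(t')$ when $n$ is
large, so $q \to w$. Optimality of $q$ gives $(n-1) f(q) = -q\xi$ for some
supergradient $\xi$ of $f$ at $q$. Since $q < w$, it follows that
\begin{equation}\label{eq:nash}
n f(q) \to a.
\end{equation}

\paragraph{Splitting the pool.}
One more constant is needed. It depends on all of $f$ on $[0,w]$:
\[
p = \inf\left\{ w \sum_{j=1}^k P(w - u_j) \;\middle|\;
k \ge 1,\ u \in \reals_+^k,\ \ones^T u = w \right\}.
\]
Think of $u$ as a list of orders which together drive the payout to zero. The
owner of order $j$ could replace it with a very small order and be paid at the
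rate $P(w - u_j)$. Thus $p$ measures how small the sum of these temptations can
be made.

If $u \in \reals^k_+$ has $\ones^T u \le w$, we can cut the remainder into $N$
equal pieces and let $N \to \infty$. The last limit in~\eqref{eq:slope} gives
\begin{equation}\label{eq:dust}
p \le w \sum_{j=1}^k P(w - u_j) + \frac{a}{w}\,(w - \ones^T u).
\end{equation}
In particular, $p \le a$. On the other hand, concavity gives
$f(t) \ge f^\star \min\{t, w - t\}/w$ on $[0,w]$, so
$P(t) \ge f^\star (w-t)/w^2$ there. Therefore
\[
0 < f^\star \le p \le a \le b.
\]
Finally, let $\ell(t) = b(w - t)/w^2$ be the right tangent to $P$ at $w$. Then
\begin{equation}\label{eq:tangent}
p = b \quad \text{if and only if} \quad P \ge \ell \text{ on } [0,w].
\end{equation}
If $P \ge \ell$, every sum in the definition of $p$ is at least $b$. If
$P(t) < \ell(t)$ for some $t$, then~\eqref{eq:dust} with the single order
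$u_1 = w - t$ gives $p < b$.

\paragraph{Growth condition.}
We call $f$ \emph{tame} if there are $z_0 > 0$ and $K < \infty$ such that
\begin{equation}\label{eq:tame}
|P(t + z_0)| \le K |f(t)| \quad \text{for all } t \ge 2w.
\end{equation}
This holds if $P$ is bounded below, or if $|f|$ is asymptotic to a multiple of a
power or of an exponential. It fails for $f(t) = 1 + 2t - e^{t^2}$.

\subsection{Equilibrium payoff}\label{sec:payoff}
We first state the result and its consequences, and then prove it in five steps.

\paragraph{Main result.}
\emph{If $f$ is tame, then
\begin{equation}\label{eq:main}
\lim_{n \to \infty} n \inf \W_n = \left(\sqrt b - \sqrt{b - p}\right)^2,
\qquad
\lim_{n \to \infty} n \sup \W_n = \left(\sqrt b + \sqrt{b - p}\right)^2.
\end{equation}
If $f$ is not tame, then $\inf \W_n = 0$ and $\sup \W_n = f^\star$ for every
$n \ge 2$.}

\paragraph{Price of anarchy.}
Both limits in~\eqref{eq:main} are positive, since $p > 0$. For tame $f$, the
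prices of anarchy and stability are therefore
\[
(1 + o(1))\,\frac{f^\star\, n}{(\sqrt b - \sqrt{b-p})^2}
\qquad \text{and} \qquad
(1 + o(1))\,\frac{f^\star\, n}{(\sqrt b + \sqrt{b-p})^2}.
\]
If $f$ is also differentiable at $w$, then $a = b$. By~\eqref{eq:nash}, the ratio
of $W$ to the Nash payoff $f(q)$ then ranges, in the limit, over the interval
with endpoints
\begin{equation}\label{eq:ratio}
\left(1 \pm \sqrt{1 - p/b}\right)^2 .
\end{equation}
The upper endpoint is less than $4$. We show in~\S\ref{sec:dex} that $p/b$ takes
every value in $(0,1]$, so $4$ cannot be lowered, and the lower endpoint can be
arbitrarily close to $0$.

\paragraph{Totals away from the root.}
In this paragraph and the next, $n \to \infty$ along some sequence, and
$x \in \reals^n_+$ and $z > 0$ depend on $n$, with $z \to 0$. We write
\[
y_i = s - x_i + z
\]
for the total after player $i$ switches to $z$. We claim that, if $f$ is tame
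and $v = v_n \to w$, then
\begin{equation}\label{eq:far}
v \sum_{i=1}^n P(y_i) - n f(s) \text{ is bounded above}
\quad \Longrightarrow \quad s \to w.
\end{equation}
Since $P$ is nonincreasing, the expression on the left is at least
$n(vP(s+z) - f(s))$ once $v > 0$. It suffices to show that $vP(s+z) - f(s)$ has a
positive, possibly infinite, limit along any subsequence on which
$s \to \bar s \in [0,\infty]$ with $\bar s \ne w$.

If $\bar s$ is finite, the limit is $(w - \bar s)P(\bar s)$, which is positive
by~\eqref{eq:sign}. If $\bar s = \infty$, then eventually $s \ge 2w$ and
$z \le z_0$. Convexity of $|f|$ and~\eqref{eq:tame} give
\[
|P(s+z)| \le \frac{|f(s)| + (z/z_0)|f(s + z_0)|}{s}
\le \left(\frac1s + \frac{Kz(s + z_0)}{z_0 s}\right)|f(s)|.
\]
The factor in parentheses tends to zero, so
$vP(s+z) - f(s) = (1 - o(1))|f(s)| \to \infty$. This proves~\eqref{eq:far}.

\paragraph{Totals near the root.}
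Now suppose that $s \to w$, and let
\[
B = w \sum_{i=1}^n \bigl(P(y_i) - P(s + z)\bigr).
\]
We claim that
\begin{equation}\label{eq:near}
\liminf B \ge p.
\end{equation}
We also record a refinement for use in~\S\ref{sec:coarse-unique}: if $p = b$ and
$\max_i x_i \to u_1$, then
\begin{equation}\label{eq:near-strict}
\liminf B \ge b + w\bigl(P(w - u_1) - \ell(w - u_1)\bigr).
\end{equation}

To prove both, sort the entries so that $x_1 \ge x_2 \ge \cdots$. Pass to a
subsequence on which $B$ tends to its lower limit and, by a diagonal argument,
each $x_j$ tends to some $u_j$. These limits satisfy $\sum_j u_j \le w$. Fix
$\eps > 0$. By~\eqref{eq:slope}, there is $\delta \in (0,w)$ such that
$S(r,t) \ge a - \eps$ whenever $w - \delta < r < t < w + \delta$. Fix an integer
$k > w/\delta$.

For $j > k$ we have $x_j \le s/k$. So, for large $n$, the point $s + z$ and all
$y_j$ with $j > k$ are within $\delta$ of $w$, and the $j$th term of $B$ is at
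least $(a - \eps)x_j/w$. For $j \le k$, the $j$th term tends to $wP(w - u_j)$,
which may be $+\infty$ if $u_j = w$. Summing,
\[
\lim B \ge w\sum_{j=1}^k P(w - u_j) + \frac aw \left(w - \sum_{j=1}^k u_j\right) - \eps.
\]
By~\eqref{eq:dust}, the right side is at least $p - \eps$, which
proves~\eqref{eq:near}. If $p = b$, then $a = b$, and~\eqref{eq:tangent} gives
$wP(w - u_j) \ge b u_j/w$. Using this for $2 \le j \le k$
proves~\eqref{eq:near-strict}.

\paragraph{Bounding the payoff.}
Let $f$ be tame. As in smoothness arguments~\cite{roughgarden}, we add up the
equilibrium conditions for a fixed deviation. Fix $\zeta > 0$, let
$z = \zeta w/n$, and define
\[
\Phi_n(x) = w\sum_{i=1}^n P(y_i) - nf(s).
\]
We first show that
\begin{equation}\label{eq:pointwise}
\liminf_{n \to \infty}\ \inf_{x \in \reals^n_+} \Phi_n(x) \ge p - b\zeta.
\end{equation}
If not, there are $\eps > 0$ and, for infinitely many $n$, a point $x$ with
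$\Phi_n(x) \le p - b\zeta - \eps$. By~\eqref{eq:far}, these points have
$s \to w$. But
\[
\Phi_n(x) = B + n(w - s)P(s) - \zeta S(s, s+z),
\]
and the lower limit of the right side is at least $p - b\zeta$,
by~\eqref{eq:near}, \eqref{eq:sign}, and~\eqref{eq:slope}. This is a
contradiction.

Now take any coarse equilibrium for each $n$, with total payoff $V_n/n$. Adding
the conditions for the deviation $z$ over all players, and multiplying by $n$,
gives
\begin{equation}\label{eq:summed}
V_n \ge \zeta w\, \E \sum_{i=1}^n P(y_i) = \zeta\bigl(V_n + \E\,\Phi_n(x)\bigr)
\ge \zeta\bigl(V_n + p - b\zeta - o(1)\bigr).
\end{equation}
We know that $V_n \ge 0$, and the choice $\zeta = 2$ shows that $V_n$ is bounded
above. Every limit point $V$ satisfies $V \ge \zeta(V + p) - b\zeta^2$ for all
$\zeta > 0$. Taking $\zeta = (V + p)/(2b)$ gives
\begin{equation}\label{eq:quadratic}
(V + p)^2 \le 4bV.
\end{equation}
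Equivalently, $(\sqrt V - \sqrt b)^2 \le b - p$, which says that $V$ lies between
the two constants in~\eqref{eq:main}.

\paragraph{Attaining the bounds.}
If $p = b$, the two constants coincide, and~\eqref{eq:main} follows because
$\W_n$ is nonempty. Suppose $p < b$, and let $V$ satisfy~\eqref{eq:quadratic}
strictly. It is enough to show that $V/n \in \W_n$ for all large $n$.

Choose $u \in \reals^k_+$ with $\ones^T u = w$, and $r \in (0,w)$, so that
\[
p' = w\sum_{j=1}^k P(w - u_j) \quad \text{and} \quad L = p' + \frac{Vw}{r}
\]
satisfy $L^2 < 4bV$. This is possible by taking $p'$ close to $p$ and $r$ close
to $w$. For large $n$, let $\eta = V/(nf(r)) < 1$. With probability $\eta$, every
player plays $r/n$. Otherwise, $x$ is a uniformly random permutation of
$(u_1, \dots, u_k, 0, \dots, 0)$, and the pool pays nothing. Each player's
expected payoff is $V/n^2$.

A player who deviates to $z = \zeta w/n > 0$ receives
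\[
z\left(\eta P\left(r - \frac rn + z\right)
+ \frac{1 - \eta}{n}\sum_{j=1}^k P(w - u_j + z)
+ (1 - \eta)\left(1 - \frac kn\right)P(w + z)\right).
\]
In the first two terms we drop $z$ from the argument of $P$, which can only
increase them. In the third we use $f(w + z) \le -bz/w$. It follows that $n^2$
times this payoff is at most
\[
\zeta\left(L_n - \frac{b_n \zeta}{1 + \zeta/n}\right),
\]
where
\[
L_n = p' + \frac{VwP(r - r/n)}{f(r)} \to L, \qquad
b_n = (1 - \eta)\left(1 - \frac kn\right) b \to b.
\]
Let $\zeta_0 = 2L/b$. The factor $L_n - b_n\zeta/(1 + \zeta/n)$ decreases in
$\zeta$, and its value at $\zeta_0$ tends to $-L$. So, for large $n$, every
deviation with $\zeta \ge \zeta_0$ has negative payoff. For $\zeta \le \zeta_0$,
the bound is at most
\[
\zeta L_n - \frac{b_n\zeta^2}{1 + \zeta_0/n}
\le \frac{(1 + \zeta_0/n)L_n^2}{4b_n} \to \frac{L^2}{4b} < V.
\]
Thus no deviation is profitable when $n$ is large, which completes the proof
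of~\eqref{eq:main}.

\paragraph{Necessity of the growth condition.}
Suppose that $f$ is not tame. Fix $n \ge 2$, $r \in (0,w)$, and
$0 < \delta \le \min\{f(r), |f(2w)|\}/4$. By continuity, there is $z_0 > 0$ with
$f \le f(r)/(2n)$ on $[0, z_0]$. Let $K = 2f^\star/(\delta z_0)$.
Since~\eqref{eq:tame} fails, some $t \ge 2w$ has $|P(t + z_0)| > K|f(t)|$.

Let $\eta = \delta/|f(t)| \le \delta/|f(2w)| \le 1/4$. With probability $\eta$,
one uniformly random player plays $t$ and the rest play $0$. Otherwise, everyone
plays $r/n$. The total payoff is shared equally, and is
\[
W = (1 - \eta)f(r) - \delta \in [f(r)/2,\ f(r)].
\]
By~\eqref{eq:selfish}, a deviation to $z \le z_0$ pays at most
$f(r)/(2n) \le W/n$. A player who deviates to $z > z_0$ meets an opponent playing
$t$ with probability at least $\eta/2$, and then receives
$zP(t + z) \le z_0 P(t + z_0)$. Her expected payoff is at most
\[
f^\star - \frac{\eta}{2}\, z_0 K |f(t)| = 0.
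\]
So $W \in \W_n$. As $\delta \to 0$ we have $W \to f(r)$, and $f(r)$ can be any
number in $(0, f^\star]$. This finishes the proof of the main result.

\subsection{Uniqueness of coarse equilibrium}\label{sec:coarse-unique}
The same estimates show that uniqueness in large games is governed by the
position of $P$ relative to the single line $\ell$. Convexity of $P$ on its whole
domain is not needed.

\paragraph{Result.}
\emph{If $f$ is not tame, or if $P(t) < \ell(t)$ for some $t \in [0,w)$, then the
game has infinitely many coarse equilibria for all large $n$. If $f$ is tame,
$P > \ell$ on $[0,w)$, and $P$ is strictly convex on an open interval $I$
containing $w$, then $(q/n)\ones$ is the only coarse equilibrium for all large
$n$.}

\paragraph{Discussion.}
The first statement follows from the main result and~\eqref{eq:tangent}, since
$\W_n$ is then an interval of positive length for large $n$. If $f$ is twice
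continuously differentiable near $w$, then $P \ge \ell$ on $[0,w]$ forces
$P''(w) \ge 0$. For such $f$, the only undecided cases are those in which
$P''(w) = 0$ or $P$ touches $\ell$ on $[0,w)$.

To prove the second statement, we show that the players gain in total by
switching, one at a time, to their Nash actions. Criteria of this kind appear
in~\cite{hart, sandomirskiy}. Let $z = q/n$ and
\[
\Psi_n(x) = n\sum_{i=1}^n \bigl(U_i(z, x_{-i}) - U_i(x)\bigr)
= q\sum_{i=1}^n P(y_i) - nf(s).
\]
This function vanishes at $(q/n)\ones$, and every coarse equilibrium has
$\E\,\Psi_n(x) \le 0$. It therefore suffices to show that, for large $n$, it is
positive everywhere else. Suppose instead that, for infinitely many $n$, some
$x \ne (q/n)\ones$ has $\Psi_n(x) \le 0$. By~\eqref{eq:far} with $v = q$, we have
$s \to w$. Pass to a subsequence on which $\max_i x_i \to u_1$. The average of
the $y_i$ is $\bar y = (1 - 1/n)s + q/n$, so we can write
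\begin{equation}\label{eq:split}
\Psi_n(x) = n h(s) + q\sum_{i=1}^n \bigl(P(y_i) - P(\bar y)\bigr),
\end{equation}
where $h(t) = qP((1 - 1/n)t + q/n) - f(t)$.

\paragraph{The first term.}
The function $f$ is differentiable on $I$. Indeed, $f'_\pm(t) = P(t) + tP'_\pm(t)$,
while $f'_- \ge f'_+$ by concavity and $P'_- \le P'_+$ by convexity. For large
$n$, both $q$ and $s$ lie in $I$, and $h$ is strictly convex on $I$. The
optimality condition for $q$ reads $nP(q) + qP'(q) = 0$, so
\[
h(q) = 0, \qquad h'(q) = -P(q) - \frac qn P'(q) = 0.
\]
Hence $h(s) \ge 0$, with equality only if $s = q$.

\paragraph{The second term.}
If $u_1 = 0$, then all $y_i$ lie in $I$ for large $n$. By Jensen's inequality,
the sum in~\eqref{eq:split} is nonnegative, and is zero only if all $x_i$ are
equal. So $\Psi_n(x) \le 0$ forces $x = (q/n)\ones$, a contradiction. If
$u_1 > 0$, we use $s + z - \bar y = s/n$ to write
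\[
w\sum_{i=1}^n \bigl(P(y_i) - P(\bar y)\bigr) = B - \frac sw\, S(\bar y, s + z).
\]
We have $p = b$ by~\eqref{eq:tangent}. By~\eqref{eq:near-strict}
and~\eqref{eq:slope}, the lower limit of the right side is at least
$w(P(w - u_1) - \ell(w - u_1)) > 0$. So $\Psi_n(x) > 0$ for large $n$, again a
contradiction.

\subsection{Uniqueness of correlated equilibrium}\label{sec:corr-unique}
For differentiable $f$, all of the additional equilibria disappear once players
may react to their own recommended actions. This needs no growth condition and
no curvature at the origin. It also allows the unequal budgets that were studied
numerically in~\cite{prorata}.

\paragraph{Result.}
\emph{Let $f$ be differentiable on $(0,\infty)$, let $n \ge 2$, and restrict
player $i$ to actions $0 \le x_i \le M_i$, where $0 < M_i \le \infty$. Then the
game has exactly one correlated equilibrium, and it is a pure Nash equilibrium.}

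\medskip\noindent
Differentiability cannot be dropped; see appendix~\ref{app:kink}. In the proof we
use the intercept of the tangent to $f$,
\[
A(t) = f(t) - tf'(t) = -t^2P'(t),
\]
which is continuous, nonnegative, and nondecreasing by concavity. For $x \ne 0$,
the marginal payoff of player $i$ is
\[
m_i(x) = P(s) + x_iP'(s) = f'(s) + A(s)\,\frac{s - x_i}{s^2}.
\]

\paragraph{A pure equilibrium.}
For $\theta > 0$, let $x_i^\star = \min\{M_i, \theta\}$ and
$Q = \ones^T x^\star$. The quantity $P(Q) + \theta P'(Q)$ is continuous in
$\theta$. For small $\theta$ it equals $(1 - 1/n)P(Q) + f'(Q)/n > 0$.

If it is positive for all $\theta$, then $Q < w$ for all $\theta$, so the budgets
are finite. Letting $\theta \to \infty$ gives $P'(\ones^TM) = 0$. Then $A = 0$ on
$(0, \ones^T M]$, and $P$ is a positive constant there. Playing $M_i$ is strictly
dominant, and the result is immediate.

Otherwise, fix $\theta$ with $P(Q) + \theta P'(Q) = 0$. If $P'(Q) = 0$, then
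$Q = w$, which contradicts $P'(w) < 0$. So $A(Q) > 0$ and $Q < w$. By the
definition of $x^\star$, every feasible $x$ satisfies
\begin{equation}\label{eq:projection}
(x_i^\star - x_i)(\theta - x_i^\star) \ge 0.
\end{equation}
Since $m_i(x^\star) = |P'(Q)|(\theta - x_i^\star)$, we get
$(x_i^\star - x_i)m_i(x^\star) \ge 0$. By concavity of the payoffs, $x^\star$ is a
Nash equilibrium.

\paragraph{Moving toward the equilibrium.}
We claim that every feasible $x$ other than $0$ and $x^\star$ has
\[
G(x) = \sum_{i=1}^n (x_i^\star - x_i)m_i(x)
= (Q - s)P(s) + \frac{A(s)}{s^2}\, x^T(x - x^\star) > 0.
\]
If $s \ge w$, then $(Q - s)P(s) \ge 0$ and $A(s) > 0$, while~\eqref{eq:projection}
gives
\[
x^T(x - x^\star) \ge (x^\star)^T(x - x^\star) \ge \theta(s - Q) > 0.
\]
If $A(s) = 0$, then $s < Q$ and $G(x) = (Q - s)P(s) > 0$.

It remains to consider $s < w$ with $A(s) > 0$. Let $\varphi = f'/A$. For
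$r < t \le w$ with $A(r) > 0$, the tangent to $f$ at $r$ lies above $f$ at $t$,
so
\[
A(r)(1 + t\varphi(r)) \ge f(t) = A(t)(1 + t\varphi(t)) \ge 0.
\]
As $A(r) \le A(t)$, this gives $\varphi(r) \ge \varphi(t)$. Now write
$\sigma = x/s$ and $\sigma^\star = x^\star/Q$, so that
$m_i(x)/A(s) = \varphi(s) + (1 - \sigma_i)/s$. Expanding,
\begin{align*}
\frac{G(x)}{A(s)}
&\ge \sum_{i=1}^n (x_i^\star - x_i)\left(\frac{m_i(x)}{A(s)} - \frac{m_i(x^\star)}{A(Q)}\right)\\
&= (Q - s)(\varphi(s) - \varphi(Q)) + \|\sigma - \sigma^\star\|_2^2
+ \frac{(s - Q)^2}{sQ}\,(1 - \sigma^T\sigma^\star).
\end{align*}
(The last two terms express the well-known monotonicity of the lottery contest.)
All three terms are nonnegative. Since
$\sigma^T\sigma^\star \le \max_i \sigma_i^\star < 1$, the last two vanish together
only if $x = x^\star$. This proves the claim.

\paragraph{Uniqueness.}
We finish with the small deviations used by Neyman~\cite{neyman} and
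Ui~\cite{ui}. In a correlated equilibrium, $x_i \le w$ almost surely, since
otherwise player $i$ gains by playing $0$ whenever $x_i > w$. Payoffs are bounded
on $[0,w]^n$, because $|U_i(x)| \le |f(s)|$. For $0 < \eps \le 1$, the random
variable
\[
\frac1\eps \sum_{i=1}^n \bigl(U_i(x_i + \eps(x_i^\star - x_i), x_{-i}) - U_i(x)\bigr)
\]
is therefore bounded, and it has nonpositive mean. By concavity, it does not
decrease as $\eps \downarrow 0$. Its limit is $G(x)$ if $x \ne 0$, and $QP(0) > 0$
if $x = 0$. By monotone convergence, the limit has nonpositive mean. It is zero
at $x^\star$ and positive elsewhere, so $x = x^\star$ almost surely.

\section{Batched decentralized exchanges}\label{sec:dex}
In the arbitrage game of~\cite[\S2.1]{prorata}, the payout is $f(t) = g(t) - ct$.
Here $g \ge 0$ is the concave forward exchange function of a market maker, and
$c > 0$ is the external price. Suppose that $f$ satisfies the assumptions
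of~\S\ref{sec:game}. Since $P \ge -c$, it is tame, so~\eqref{eq:main} holds for
every such exchange.

\paragraph{Constant product markets.}
For $g(t) = \gamma R_2 t/(R_1 + \gamma t)$, the rate $P$ is convex, so $p = b$
by~\eqref{eq:tangent}. All coarse equilibria then have the Nash payoff to leading
order, in agreement with the theory of socially concave games~\cite{evendar}.

\paragraph{Liquidity at two prices.}
Suppose that the exchange pays $c + \alpha$ per unit up to some volume, and
$c - \beta$ per unit after that, where $\alpha > 0$ and $0 < \beta \le c$. Then,
for some $w$,
\[
f(t) = \min\{\alpha t,\ \beta(w - t)\}, \qquad a = b = \beta w.
\]
On $[0,w]$ we have $P(t) \ge \min\{\alpha, \beta\}(w - t)/w$. Together with
$p \le a$ and $p \le wP(0)$, this gives
\[
p/b = \min\{\alpha/\beta,\ 1\}.
\]
If $\alpha > \beta$, then $P > \ell$ on $[0,w)$ and $P$ is strictly convex near
$w$. By~\S\ref{sec:coarse-unique}, the coarse equilibrium is unique for large
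$n$, although $P$ is not convex. If $\alpha < \beta$, the
interval~\eqref{eq:ratio} has positive length. For example, with
$\alpha/\beta = 3/4$, the arbitrageurs can earn, in the limit, anything from $1/4$
to $9/4$ times the Nash profit. As $\alpha/\beta \to 0$, the endpoints tend to $0$
and $4$.

\paragraph{Iterated play.}
Suppose that the game is repeated, and that each player's average regret against
every fixed action is at most $\eps_n = o(1/n^2)$. Let $V_n/n$ be the average
total profit. Then $V_n \ge -n^2\eps_n$, and~\eqref{eq:summed} holds for the
empirical distribution of play after adding $n^2\eps_n = o(1)$ to its left side.
So $V_n$ is bounded and its limit points lie between the two constants
in~\eqref{eq:main}, whichever learning rules the players use.

\section{Conclusion}
For tame payout functions, which include those of batched exchanges, the
$\Omega(n)$ bound of~\cite{prorata} holds for every coarse correlated
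equilibrium, and we found the exact leading constants for the best and the worst
of them. For payout functions that are not tame, no such bound holds. Uniqueness
extends to correlated equilibria when $f$ is differentiable. For tame $f$ and
large $n$, it extends to coarse equilibria when the payout rate is strictly
convex near its root and lies strictly above its tangent to the left of the root.
We have not given a rate of convergence in~\eqref{eq:main}, and the borderline
cases of~\S\ref{sec:coarse-unique} remain open.

\begin{thebibliography}{JDE{$^{+}$}23}

\bibitem[Aum74]{aumann}
R.~J. Aumann. Subjectivity and correlation in randomized strategies.
\emph{Journal of Mathematical Economics}, 1:67--96, 1974.

\bibitem[EMN09]{evendar}
E.~Even-Dar, Y.~Mansour, and U.~Nadav. On the convergence of regret minimization
dynamics in concave games. In \emph{ACM Symposium on Theory of Computing}, 2009.

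\bibitem[GM78]{gerardvaret}
L.-A. G\'erard-Varet and H.~Moulin. Correlation and duopoly.
\emph{Journal of Economic Theory}, 19:123--149, 1978.

\bibitem[HM15]{hart}
S.~Hart and A.~Mas-Colell. Markets, correlation, and regret-matching.
\emph{Games and Economic Behavior}, 93:42--58, 2015.

\bibitem[JDE{$^{+}$}23]{prorata}
N.~A.~G. Johnson, T.~Diamandis, A.~Evans, H.~de~Valence, and G.~Angeris.
Concave pro-rata games. arXiv:2302.02126, 2023.

\bibitem[Liu96]{liu}
L.~Liu. Correlated equilibrium of Cournot oligopoly competition.
\emph{Journal of Economic Theory}, 68:544--548, 1996.

\bibitem[Mou08]{moulin}
H.~Moulin. The price of anarchy of serial, average and incremental cost sharing.
\emph{Economic Theory}, 36:379--405, 2008.

\bibitem[MQ15]{vonmouche}
P.~von Mouche and F.~Quartieri. Cournot equilibrium uniqueness in case of concave
industry revenue: a simple proof. \emph{Economics Bulletin}, 35, 2015.

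\bibitem[MV78]{moulinvial}
H.~Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose
completely mixed equilibria cannot be improved upon.
\emph{International Journal of Game Theory}, 7:201--221, 1978.

\bibitem[Ney97]{neyman}
A.~Neyman. Correlated equilibrium and potential games.
\emph{International Journal of Game Theory}, 26:223--227, 1997.

\bibitem[NP10]{nadav}
U.~Nadav and G.~Piliouras. No regret learning in oligopolies: Cournot vs.\
Bertrand. In \emph{Symposium on Algorithmic Game Theory}, pages 300--311, 2010.

\bibitem[Rou15]{roughgarden}
T.~Roughgarden. Intrinsic robustness of the price of anarchy.
\emph{Journal of the ACM}, 62(5), 2015.

\bibitem[SW26]{sandomirskiy}
F.~Sandomirskiy and B.~Wincelberg. Delegation in strategic environments and
equilibrium uniqueness. arXiv:2602.21470, 2026.

\bibitem[Ui08]{ui}
T.~Ui. Correlated equilibrium and concave games.
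\emph{International Journal of Game Theory}, 37:1--13, 2008.

\bibitem[Yi97]{yi}
S.-S. Yi. On the existence of a unique correlated equilibrium in Cournot
oligopoly. \emph{Economics Letters}, 54:235--239, 1997.

\end{thebibliography}

\appendix
\section{Differentiability}\label{app:kink}
It is remarked in~\cite[\S1.2]{prorata} that uniqueness of the Nash equilibrium
extends to nondifferentiable $f$. This is not true in general, even for strictly
concave $f$. Take $n = 2$ and
\[
f(t) = \min\{3t - t^2,\ 10t - 8t^2\},
\]
which has $w = 5/4$ and a kink at $t = 1$. When $x_1 + x_2 = 1$ and $x > 0$, the
left and right derivatives of $U_i$ in $x_i$ are $2 - x_i$ and $2 - 8x_i$. Since
$U_i$ is concave in $x_i$, every such $x$ with $x_1, x_2 \ge 1/4$ is a Nash
equilibrium. This is why we assume differentiability
in~\S\ref{sec:corr-unique}. The main result of~\S\ref{sec:payoff} does not
need it.

\end{document}
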